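# Optimal Monte Carlo Budget and Acceleration for Penalized Likelihood in Exponential Families

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Fitting an exponential family by penalized maximum likelihood amounts to minimizing a convex function $F=f+g$ on a set $\Theta\subset\mathbb R^p$, where $f$ is a log-partition function and $g$ is a known penalty. For models such as Markov random fields, $\nabla f$ is intractable and is estimated by simulation. Two resources are then spent: the total number $N$ of draws, and the number of sequential rounds.

Atchadé et al. (2017) obtained the rate $N^{-1/2}$ for the stochastic Forward-Backward algorithm. Aujol et al. (2019) studied a family of inertial schemes ranging from Forward-Backward to FISTA. They found that inertia improves the rate per iteration, but that with standard Monte Carlo the rate in $N$ remains $N^{-1/2}$ up to logarithms. This exponent cannot be improved for general gradient noise (Nemirovski and Yudin, 1983). This leaves open the true cost of the likelihood problems that motivate these algorithms, and what acceleration can achieve for them.

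To our knowledge, faster rates are available only under additional conditions. Domke (2015) reaches accuracy $\varepsilon$ with an effort nearly linear in $1/\varepsilon$ under a ridge penalty, and cubic without it. Averaging gives the rate $1/N$ asymptotically, at a nondegenerate minimizer (Polyak and Juditsky, 1992). The rate $p/N$ is known for least squares (Bach and Moulines, 2013; Dieuleveut et al., 2017). Singh and Vishnoi (2014) use a counting oracle, and Harris and Kolmogorov (2020) study the cost of estimating $f$ itself when $p=1$.

The main contribution of this paper is to determine both costs. Let $\Theta$ be a convex body on which the oscillation of $F$ is at most $V$, and let $\varepsilon\le1$. The model is accessed only through exact draws, and the success probability is a fixed constant.

- **Budget.** For $V\ge128$, the minimax number of draws is, up to universal constants,
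$$\frac p\varepsilon+p\log V .$$
The optimal rate is thus $p/N$, with no logarithmic factor. It requires no strong convexity, no bound on the sufficient statistics and no smoothness of $g$.
- **Rounds.** Suppose also that $\nabla f$ is $L$-Lipschitz and $\operatorname{diam}\Theta\le R$, and set $\kappa=LR^2\ge1$. Then $\kappa^{1/3}$ rounds suffice, up to logarithms, where FISTA's bound is $\sqrt{\kappa/\varepsilon}$. The same algorithm uses the optimal budget $O(p/\varepsilon)$ once $\varepsilon$ is below $\kappa^{-3}$, up to logarithms. In high dimension, and for $V\ge\sqrt\kappa$, this number of rounds is necessary up to logarithms in $N$.

These results count draws and rounds, not arithmetic operations. Both upper bounds come from one reduction. With $O(p/\varepsilon)$ draws, we replace the problem by a short sequence of explicit convex problems, in which the only remaining requirement on $F$ is to be within a *constant* of its minimum.

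Several ingredients have precedents. Reweighting a sample drawn at one parameter is the idea of Geyer and Thompson (1992). Sampling at a running average is the anytime online-to-batch conversion (Cutkosky, 2019). Offset Rademacher processes are from Liang et al. (2015). Our sequential method descends from the center of gravity method (Levin, 1965; see Feldman et al., 2015, for a statistical version) and from probabilistic bisection (Horstein, 1963). The exponent $1/3$ comes from acceleration with a ball oracle (Carmon et al., 2020), which Carmon et al. (2023) combine with reweighting. The lower bounds adapt ideas of Nemirovski (1994) and Braun et al. (2017) to the sampling oracle.

Section 2 describes the model and the main algorithm. Section 3 states the reduction. Section 4 derives the two upper bounds and gives the lower bounds. Section 5 discusses sampling strategies. The proofs are in Appendix A.

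## 2 Assumptions and Algorithm

We consider the problem
$$\textbf{(P)}\qquad \min_{\theta\in\Theta}F(\theta),\qquad F=f+g,\qquad f(\theta)=\log\int e^{\langle\theta,x\rangle}\mu(\mathrm dx),$$
where $\mu$ is a nonzero measure on $\mathbb R^p$. In likelihood problems, $x$ is the sufficient statistic minus its observed mean. Set $\pi_\theta(\mathrm dx)=e^{\langle\theta,x\rangle-f(\theta)}\mu(\mathrm dx)$, so that $\nabla f(\theta)$ is the mean of $\pi_\theta$.

**H1.** *The set $\Theta$ is compact and convex, with nonempty interior. The function $g:\Theta\to\mathbb R$ is convex and continuous, and $f$ is finite in a neighborhood of $\Theta$.*

Let $\theta_\star$ be a minimizer, and set $\overline F=F-F(\theta_\star)$.

**H2.** *For some $V\ge2$, $\overline F\le V$ on $\Theta$.*

The next assumption is used only when rounds are counted.

**H3.** *The function $f$ is finite on $\mathbb R^p$ and $\nabla f$ is $L$-Lipschitz. Moreover $\operatorname{diam}\Theta\le R$ and $\kappa\stackrel{\rm def}=LR^2\ge1$.*

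An algorithm knows $\Theta$, $g$ and $V$ (and $L,R$ under H3), but not $\mu$. In one *round* it chooses finitely many parameters $\theta\in\Theta$, as a randomized function of the past, and receives one independent draw from $\pi_\theta$ for each. Throughout, $c$ and $C$ denote positive universal constants whose values may change.

Define
$$\ell_a(u,x)\stackrel{\rm def}=\langle u-a,x\rangle+g(u)-g(a),\qquad \phi(t)\stackrel{\rm def}=(1+t/2)_+^2\le e^t .$$
The basic identity is
$$\int e^{\ell_a(u,x)}\,\pi_a(\mathrm dx)=e^{F(u)-F(a)} .\tag{1}$$
Independent draws $X_1,\dots,X_m$ from $\pi_a$ define the nonnegative convex surrogate
$$S(u)=\frac1m\sum_{i=1}^m\phi\big(\ell_a(u,X_i)\big).\tag{2}$$

Fix $\varepsilon\in(0,1]$. Let $M_0$ be the universal integer of Proposition 8, let $\omega_0=1$, and set
$$M_{j+1}=M_j^2,\qquad \omega_{j+1}=e^{-M_j/2}\omega_j,\qquad m_j=\big\lceil\sqrt{\omega_j}\,p/\varepsilon\big\rceil .$$
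Let $J\ge1$ be the smallest integer such that $M_{J-1}\ge4\log(1/\varepsilon)$.

The following procedure is recursive. At depth $J$ it submits a convex function, called a *request*, to an auxiliary method, which returns a point of $\Theta$, called the *answer*.

> **Algorithm 1: nested averaging $\mathsf A_j(G)$.**
>
> **Input:** a depth $j\le J$ and a continuous convex function $G\ge0$ on $\Theta$. If $j=J$, submit $G$ and return the answer.
>
> **Initialisation.** Set $M=M_j$, $k=M^3-1$, $G_0=(1-1/M)^kG$ and $a_0=u_0=\mathsf A_{j+1}(G_0)$.
>
> **For** $i=1,\dots,k$, build $S_i$ by (2) from $m_j$ new draws at $a_{i-1}$, and set
> $$G_i=\frac1M\Big(1-\frac1M\Big)^{k-i}G+\frac{\omega_j}M\Big(1-\frac1{200M}\Big)^{k-i}S_i,$$
> $$u_i=\mathsf A_{j+1}(G_i),\qquad a_i=a_{i-1}+(u_i-a_{i-1})/M .$$
>
> **Return** $a_k$.

The estimator is $z=\mathsf A_0(0)$.

## 3 Nested averaging: rates of convergence

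Let $G^1,\dots,G^Q$ be the successive requests and $u^1,\dots,u^Q$ the answers. Each answer may depend arbitrarily on the past. Define the coarse level set
$$\mathcal C\stackrel{\rm def}=\{\theta\in\Theta:\overline F(\theta)\le41\}.$$
The next result is proved in Section A.2.

**Theorem 1.** *Assume H1.*

*(i) Algorithm 1 makes a deterministic number $Q\le C\log^{12}(e/\varepsilon)$ of requests. Apart from the answers, it uses at most $Cp/\varepsilon$ draws and $2Q$ rounds.*

*(ii) Let $\nu$ be a fixed probability measure on $\{\overline F\le\varepsilon\}$. There is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi\le C\varepsilon$ such that, whenever all the answers belong to $\mathcal C$,*
$$\overline F(z)\le\sum_{q=1}^Q\big(G^q(u^q)-\nu(G^q)\big)+\Xi .\tag{3}$$

*(iii) For any fixed $\theta\in\Theta$, $\mathbb E\sum_qG^q(\theta)\le Ce^{\overline F(\theta)}$.*

The requests are explicit functions. The auxiliary method therefore needs simulation only to keep its answers in $\mathcal C$, a set that does not depend on $\varepsilon$.

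## 4 Case of answers computed by simulation

Set $\rho=1/1400$. Both auxiliary methods start by computing a reference point $\theta_0$ with $\overline F(\theta_0)\le\rho$. We say that a draw $X\sim\pi_\vartheta$ *accepts* $\vartheta$ if $\ell_\vartheta(\theta_0,X)\ge\log\rho$, and that it *rejects* $\vartheta$ otherwise.

The first method minimizes the budget. For a convex function $\Psi$, let $w_\Psi$ be the probability density on $\Theta$ proportional to $e^{-\Psi}$. Set
$$B=p\log(V/\varepsilon)+Q\log(20Q)+3,\qquad\lambda=B/\varepsilon,\qquad\tau_0=1/\log(20Q).$$
The function $\Psi$ is initially zero and is kept from one request to the next.

> **Algorithm 2: answer to a request $G$.**
>
> **Initialisation.** Set $s=1$, $\tau=\tau_0$ and $u=0$.
>
> **While** $s>0$:
> 1. Let $t$ be the largest number in $(0,s\wedge\tau]$ such that $\|w_{\Psi+t\lambda G}-w_\Psi\|_{\rm TV}\le1/10$. Let $\vartheta$ be the barycenter of $w_{\Psi+t\lambda G}$, and draw $X\sim\pi_\vartheta$.
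> 2. If $X$ accepts $\vartheta$, replace $(\Psi,s,u)$ by $(\Psi+t\lambda G,\ s-t,\ u+t\vartheta)$. Otherwise add $\log(1+e^{\ell_\vartheta(\cdot,X)})$ to $\Psi$.
> 3. If $X$ accepts $\vartheta$ and $t=\tau$, replace $\tau$ by $(2\tau)\wedge\tau_0$. Otherwise replace $\tau$ by $\tau/2$.
>
> **Return** $u$.

**Theorem 2.** *Assume H1 and H2, and let $\varepsilon\in(0,1]$. There is an algorithm that uses at most $Cp\,(\varepsilon^{-1}+\log V)$ draws and returns $z$ with $\mathbb P(\overline F(z)\le\varepsilon)\ge3/4$.*

The second method, described in Section A.4, is an accelerated scheme run at constant accuracy.

**Theorem 3.** *Assume H1, H2 and H3. Let $\varepsilon\in(0,1]$ and $\Lambda=\log(2\kappa V/\varepsilon)$. There is an algorithm that uses at most*
$$C\kappa^{1/3}\Lambda^{14}\ \text{ rounds}\qquad\text{and}\qquad Cp\,\big(\varepsilon^{-1}+\kappa^3\Lambda^{15}\big)\ \text{ draws},$$
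*and returns $z$ with $\mathbb P(\overline F(z)\le\varepsilon)\ge3/4$.*

The lower bounds hold for all adaptive randomized algorithms, already with $g=0$.

**Theorem 4.** *Let $\varepsilon\in(0,1]$ and $V\ge128$. Consider an algorithm that uses at most $N$ draws and achieves $\mathbb P(\overline F(z)\le\varepsilon)\ge2/3$ on every problem of a class.*

*(i) For the class defined by H1 and H2, $N\ge cp\,(\varepsilon^{-1}+\log V)$. The bound $N\ge cp/\varepsilon$ persists if H3 is imposed with $\kappa\ge80$.*

*(ii) For the class defined by H1, H2 and H3, with $V\ge\sqrt\kappa$ and $p\ge C\kappa\log(2\kappa N)$, the worst-case number of rounds is at least $\lfloor c\,(\kappa/\log^2(2N))^{1/3}\rfloor$.*

Theorems 2 and 4(i) give the following corollary.

**Corollary 5.** *Under H1 and H2, for all $p\ge1$, $V\ge128$ and $\varepsilon\in(0,1]$, the minimax number of draws at confidence $2/3$ lies between $cp\,(\varepsilon^{-1}+\log V)$ and $Cp\,(\varepsilon^{-1}+\log V)$.*

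## 5 Application to Monte Carlo approximations

**Case of exact samples.** Under H3 the variance of one draw is at most $pL$. The accelerated method of Lan (2012) then compares with our bounds as follows, up to constants.

| | Rounds | Draws |
|---|---|---|
| Accelerated stochastic gradient | $\sqrt{\kappa/\varepsilon}$ | $p\kappa/\varepsilon^2$ |
| Theorem 2 | not optimized | $p/\varepsilon+p\log V$ |
| Theorem 3 | $\kappa^{1/3}\Lambda^{14}$ | $p/\varepsilon+p\kappa^3\Lambda^{15}$ |

When $\varepsilon\le\kappa^{-3}\Lambda^{-15}$, acceleration therefore costs nothing in the order of the budget. We do not determine the trade-off between rounds and draws for larger $\varepsilon$.

The optimality condition at $\theta_\star$ gives $\mathrm{KL}(\pi_{\theta_\star}\|\pi_z)\le\overline F(z)$. With $n\ge p$ observations, the natural statistical accuracy is $\varepsilon=p/n$. By Theorem 2 it is reached with $O(n+p\log V)$ draws, whatever the conditioning of the model.

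**Case of Markov chain Monte Carlo samples.** Suppose that each $\pi_\theta$, $\theta\in\Theta$, is sampled by a chain that is within $1/4$ of stationarity in total variation after $t_{\rm mix}$ steps, from any starting point. Run $t_{\rm mix}\lceil\log_2(12N)\rceil$ steps for each draw. The whole run can then be coupled with the exact one, except with probability $1/12$. Theorems 2 and 3 hold with confidence $2/3$, and the total number of transitions is $O(t_{\rm mix}N\log(2N))$.

**Scope.** Our constants are very large, and we do not bound the cost of computing barycenters or of minimizing the local models. The results describe the simulation cost and are not a practical implementation. They rely on (1), so they do not cover general latent variable models.

## A Detailed proofs

Let $\mathcal N(t,\mathcal V)$ be the Euclidean covering number of $\mathcal V$ at radius $t$. Let $[v]$ be the vector $v$ with each coordinate clipped to $[-1,1]$, and let $\varsigma$ be a vector of independent random signs. Besides symmetrization, contraction, and the inequalities of Pinsker and Ville, we use three published facts.

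- **(F1)** A log-concave law gives mass at least $1/e$ to each closed halfspace containing its barycenter, and its affine images are log-concave. A real log-concave variable $W$ has a log-concave survival function and satisfies $\mathbb EW^4\le C(\mathbb EW^2)^2$ (Lovász and Vempala, 2007, Section 5).
- **(F2)** For bounded $\mathcal V$, the supremum of $\langle\varsigma,v-v'\rangle$ over $v,v'\in\mathcal V$ with $\|v-v'\|\le t_0$ has $L^2$ norm at most $C\int_0^{t_0}\sqrt{\log(2\mathcal N(t,\mathcal V))}\,\mathrm dt$ (van der Vaart and Wellner, 1996, Section 2.2).
- **(F3)** If $E\subset\mathbb R^n$ is a subspace of dimension at most $d$, then $\log\mathcal N(t,[E])\le Cd\log(2+\sqrt n/t)$ (ibid., Section 2.6).

### A.1 Intermediate results

The first lemma says that level sets of $F$ are small in Hellinger distance.

**Lemma 6.** *Let $a,u\in\Theta$ and $t\ge g(u)$, with $\overline F(a)\le\eta$ and $f(u)+t\le F(\theta_\star)+\eta$. Then $\ell(x)=\langle u-a,x\rangle+t-g(a)$ satisfies $\pi_a\big((e^{\ell/2}-1)^2\big)\le2(e^\eta-1)$.*

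*Proof.* Both $\pi_a(e^\ell)$ and $1$ are at most $e^{\eta-\overline F(a)}$. By convexity of $g$, $\ell/2\ge\ell_a((a+u)/2,\cdot)$, so (1) gives $\pi_a(e^{\ell/2})\ge e^{-\overline F(a)}$. Expand the square. □

For $M\ge16$, set $b(t)=(-2)\vee(t\wedge M)$ and $\chi=b+b^2/8$. Let $P_m$ be the empirical measure of $m$ draws from $\pi_a$, and define
$$W(u)=\pi_a\big(\chi_u-\chi_u^2/M^2\big)-P_m\big(\chi_u+\chi_u^2/M^2\big),\qquad\chi_u=\chi(\ell_a(u,\cdot)).$$
The following uniform bound contains neither $\log p$ nor $\log m$. This is what makes the final rate exact.

**Lemma 7.** *Let $a\in\mathcal C$. There is $\xi_1\ge0$ with $\mathbb E\xi_1\le CM^6p/m$ such that, for all $u\in\mathcal C$,*
$$W(u)\le e^{-M}\big(\overline F(a)+2\overline F(u)\big)+\xi_1 .$$

*Proof.* Fix $\eta\ge\overline F(a)$. Let $\mathcal L$ be the set of the functions $\ell$ of Lemma 6 at level $\eta\wedge41$. It is compact and convex, contains $0$, and has dimension at most $d=p+1$. Let $W_\eta\ge0$ be the supremum over $\ell\in\mathcal L$ of the expression defining $W$, and set
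$$r^2=\sup_{\ell\in\mathcal L}\sum_i[\ell(X_i)/M]^2 .$$

*Step 1: the empirical radius.* Since $t^2\wedge1\le9(e^{t/2}-1)^2$, Lemma 6 gives $\pi_a([\ell/M]^2)\le C\eta$. Squaring is $2$-Lipschitz on $[-1,1]$. Symmetrization, Lemma 11 and (F2) therefore give $\mathbb Er^2\le Cm\eta+C\sqrt d\,\mathbb Er$. Hence
$$\mathbb Er^2\le C(m\eta+d).\tag{4}$$

*Step 2: one level.* Let $\mathcal V=\{(\chi(\ell(X_i)))_{i\le m}:\ell\in\mathcal L\}$ and $\gamma=M^{-2}$. Introducing an independent copy of the sample and exchanging pairs at random, we get
$$\|W_\eta\|_2\le\frac2m\Big\|\sup_{v\in\mathcal V}\big(\langle\varsigma,v\rangle-\gamma\|v\|^2\big)\Big\|_2 .$$
The value $\chi(t)$ is an $M^2$-Lipschitz function of $[t/M]$. By Lemma 11, $\log\mathcal N(t,\mathcal V)\le Cd\log(2+M^2r/t)$.

Condition on the sample, and let $\mathcal V_0\subset\mathcal V$ be a minimal $\sqrt d$-net. The supremum above is at most
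$$\max_{v\in\mathcal V_0}\big(\langle\varsigma,v\rangle-\tfrac\gamma2\|v\|^2\big)_++\gamma d+\sup_{\|v-v'\|\le\sqrt d}\langle\varsigma,v-v'\rangle .$$
Since $\mathbb E\exp(\gamma\langle\varsigma,v\rangle-\gamma^2\|v\|^2/2)\le1$, the first term has $L^2$ norm at most $C(1+\log|\mathcal V_0|)/\gamma$. The last term is bounded by (F2). The conditional $L^2$ norm of the sum is thus at most $CM^2d\log(2+M^2r/\sqrt d)$. With (4),
$$\|W_\eta\|_2\le CM^2\frac pm\log\big(M(2+m\eta/p)\big).$$

*Step 3: all levels.* Set $\eta_j=2^j(\overline F(a)+e^Mp/m)$ and
$$\xi_1=\frac pm+\sum_{j\ge0}\big(W_{\eta_j}-e^{-M}\eta_j\big)_+ .$$
For $u\in\mathcal C$, the smallest $j$ with $\overline F(u)\le\eta_j$ satisfies $\eta_j\le\eta_0+2\overline F(u)$. This gives the stated inequality. Finally, write $e^{-M}\eta_j=y_jp/m$, so that $y_j\ge2^j$. Using $(w-s)_+\le w^2/s$,
$$\mathbb E\xi_1\le\frac pm+CM^4\frac pm\sum_j\frac{(M+\log y_j)^2}{y_j}\le CM^6\frac pm .\qquad\square$$

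The next result is the Lyapunov inequality of the method. Although the step has length $1/M$, the coefficient of $\overline F(u)$ is exponentially small in $M$.

**Proposition 8.** *There is a universal integer $M_0\ge200$ with the following property. Let $M\ge M_0$ and $a\in\mathcal C$, let $S$ be given by (2), and let $\nu$ be as in Theorem 1. There is $\xi\ge0$ with $\mathbb E\xi\le CM^6p/m+3\varepsilon$ such that, for all $u\in\mathcal C$,*
$$\overline F\Big(a+\frac{u-a}M\Big)\le\Big(1-\frac1{200M}\Big)\overline F(a)+\frac1M\Big(S(u)-\nu(S)+e^{-M/2}\overline F(u)+\xi\Big).$$

*Proof.* We have $\chi^2/M^2\le b^2/16$. Hence, for all real $t$,
$$\chi+\chi^2/M^2\le b+b^2/4\le\phi(t)-1,\tag{5}$$
$$M(e^{t/M}-1)\le\chi-\chi^2/M^2+4Me^{-M}(e^{t/2}-1)^2.\tag{6}$$
To check (6) for $t\le M$, bound the left side by $M(e^{b/M}-1)\le b+b^2/16$. For $t>M$, use $e^{t/M}\le e^{1-M}e^t$ and $b+b^2/16\ge0$.

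Let $a'=a+(u-a)/M$. By convexity, $\ell_a(a',\cdot)\le\ell_a(u,\cdot)/M$, so (1) gives $F(a')-F(a)\le\pi_a(e^{\ell_a(u,\cdot)/M}-1)$. By (5), (6) and Lemmas 6 and 7,
$$M\big(F(a')-F(a)\big)\le S(u)-1+CMe^{-M}\big(\overline F(a)+\overline F(u)\big)+\xi_1.\tag{7}$$

By (1), $\mathbb E\nu(S)\le e^{\varepsilon-\overline F(a)}\le1+2\varepsilon-\overline F(a)/42$. Since $|\phi(t)-1|\le3|e^{t/2}-1|$, Lemma 6 gives $\operatorname{Var}\nu(S)\le C(\overline F(a)+\varepsilon)/m$. Therefore
$$\xi_2=\big(\nu(S)-\mathbb E\nu(S)-(\overline F(a)+\varepsilon)/84\big)_+$$
has mean at most $C/m$, and
$$-1\le-\nu(S)-\overline F(a)/84+3\varepsilon+\xi_2 .$$
Insert this in (7) and set $\xi=\xi_1+\xi_2+3\varepsilon$. Choose $M_0$ so that the coefficient $CMe^{-M}$ in (7) is at most $e^{-M/2}$ for all $M\ge M_0$. □

The last two lemmas concern the reference point.

**Lemma 9.** *Let $\overline F(\theta_0)\le\rho$ and $X\sim\pi_\vartheta$. Then:*

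*(i) $\mathbb P(X\text{ accepts }\vartheta)\le\rho^{-1}e^{\rho-\overline F(\vartheta)}$.*

*(ii) If $\overline F(u)\le\rho$, then $\mathbb E\big[e^{\ell_\vartheta(u,X)}\mathbf 1_{\{X\text{ rejects }\vartheta\}}\big]\le1/200$.*

*Proof.* Part (i) is Markov's inequality with (1). For (ii), write
$$e^{\ell_\vartheta(u,X)}=e^{\ell_\vartheta(\theta_0,X)}e^{\ell_{\theta_0}(u,X)}\le2e^{\ell_\vartheta(\theta_0,X)}\Big(1+\big(e^{\ell_{\theta_0}(u,X)/2}-1\big)^2\Big).$$
On rejection, $e^{\ell_\vartheta(\theta_0,X)}<\rho$. Moreover $e^{\ell_\vartheta(\theta_0,\cdot)}\mathrm d\pi_\vartheta\le e^\rho\,\mathrm d\pi_{\theta_0}$. By Lemma 6, the expectation is at most $2\rho+4e^\rho(e^\rho-1)\le7\rho$. □

Set $\Phi(\Psi)=-\log\big(|\Theta|^{-1}\int_\Theta e^{-\Psi}\big)$. For $s\in(0,1]$, let $\nu_s$ be the uniform law on $\theta_\star+(s/V)(\Theta-\theta_\star)$. By H2 and convexity, $\overline F\le s$ on this set. Jensen's inequality gives
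$$\Phi(\Psi)\le\nu_s(\Psi)+p\log(V/s).\tag{8}$$

**Lemma 10.** *Assume H1 and H2. With $Cp\log V$ draws, one can compute $\theta_0$ such that $\mathbb P(\overline F(\theta_0)>\rho)\le1/20$.*

*Proof.* Start from $\Psi_0=0$. Let $\vartheta_k$ be the barycenter of $w_{\Psi_{k-1}}$, draw $X_k\sim\pi_{\vartheta_k}$, and set
$$\Psi_k=\Psi_{k-1}+\log\frac{9+e^{\ell_{\vartheta_k}(\cdot,X_k)}}{10}.$$
These functions are convex. The function $\ell_{\vartheta_k}(\cdot,X_k)$ has an affine minorant that vanishes at $\vartheta_k$. Under $w_{\Psi_{k-1}}$ this minorant is centered and log-concave, so Lemma 12 gives $\Phi(\Psi_k)\ge\Phi(\Psi_{k-1})\ge0$. By (8), (1) and $\log y\le y-1$,
$$0\le p\log(V/s)+\frac1{10}\sum_{k=1}^n\mathbb E\big(e^{s-\overline F(\vartheta_k)}-1\big).$$
Take $s=\rho/200$ and $n=\lceil10p\log(V/s)/s\rceil$, and choose $\theta_0$ uniformly among $\vartheta_1,\dots,\vartheta_n$. Then $\mathbb E(1-e^{-\overline F(\theta_0)})\le3s$, and Markov's inequality concludes the proof. □

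### A.2 Proof of Theorem 1

(i) There are $Q_j=\prod_{i<j}M_i^3$ calls at depth $j$. For $j<J$ they draw at most $Q_{j+1}\le M_j^6$ batches. For $j\ge1$ we have $\sqrt{\omega_j}\le\exp(-\sqrt{M_j}/4)$, so
$$\sum_{j\ge0}Q_{j+1}M_j^6\sqrt{\omega_j}\le C.\tag{9}$$
Also $M_{J-1}\le M_0\vee16\log^2(1/\varepsilon)$, which bounds $Q=Q_J$. There are at most $2Q$ batches. They contain at most $\sum_{j<J}Q_{j+1}m_j\le Cp/\varepsilon+2Q\le Cp/\varepsilon$ draws.

(ii) Attach to each batch the variable $\xi$ of Proposition 8, applied conditionally on the past. Set $\xi=0$ if the batch is not drawn at a point of $\mathcal C$. If all the answers are in $\mathcal C$, then by convexity so are all the points $a_i$ and $u_i$.

Consider a call at depth $j<J$. Its output is $a_k=\sum_{i=0}^k\beta_iu_i$, where $\beta_0=(1-1/M)^k$ and $\beta_i=M^{-1}(1-1/M)^{k-i}$ for $i\ge1$. These weights sum to one, so $G(a_k)\le\sum_i\beta_iG(u_i)$. Iterate Proposition 8, and note that $(1-1/(200M))^k\le e^{-M/2}$. The definition of $G_i$ then gives
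$$\omega_j\overline F(a_k)+G(a_k)-\nu(G)\le\sum_{i=0}^k\Big(\omega_{j+1}\overline F(u_i)+G_i(u_i)-\nu(G_i)\Big)+\omega_j\sum_{i=1}^k\xi_i .$$
Applying this from the root down to depth $J$ yields (3), with
$$\Xi=41Q\omega_J+\sum_{j<J}\omega_j\sum_{\text{batches at depth }j}\xi .$$
The first term is at most $41M_{J-1}^6e^{-M_{J-1}/2}\le C\varepsilon$. By (9), the second has mean at most
$$\sum_{j<J}Q_{j+1}\omega_j\big(CM_j^6\varepsilon/\sqrt{\omega_j}+3\varepsilon\big)\le C\varepsilon .$$

(iii) Since the $\beta_i$ sum to one, a surrogate built at depth $j$ has total coefficient at most $\omega_j$ in $\sum_qG^q$. By (1), its mean at $\theta$ is at most $e^{\overline F(\theta)}$. Conclude by (9). □

### A.3 Proof of Theorem 2

It suffices to reach accuracy $C\varepsilon$ for $\varepsilon\le\rho$, and then to rescale $\varepsilon$. Compute $\theta_0$ by Lemma 10 and condition on it, assuming $\overline F(\theta_0)\le\rho$. Run Algorithm 1 with the answers of Algorithm 2, and take $\nu=\nu_\varepsilon$.

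**The answers are in $\mathcal C$.** Within one request, let $t_i$, $\tau^{(i)}$ and $\vartheta_i$ be the values used at step $i$, and let $A_i$ be the indicator of acceptance. Then
$$\tau^{(i+1)}\le\tfrac12\tau^{(i)}+\tfrac32t_iA_i,\qquad\sum_it_iA_i\le1 .$$
Summing gives $\sum_it_i\le\sum_i\tau^{(i)}\le2\tau_0+3\le5$.

By Lemma 9(i), $Y_i=A_i\overline F(\vartheta_i)$ satisfies $\mathbb E[e^{Y_i}\mid\text{past}]\le e^8$. Since $t_i/\tau_0\le1$ is determined before the draw, $\exp\big(\sum_{i\le n}t_i(Y_i-8)/\tau_0\big)$ is a supermartingale. Except with probability $e^{-1/\tau_0}=1/(20Q)$, the answer therefore satisfies
$$\overline F(u)\le\sum_it_iY_i\le8\cdot5+1=41 .$$
So all the answers returned are in $\mathcal C$, except with probability $1/20$.

**Growth of $\Phi$.** At an accepted step, $\Phi$ increases by
$$t\lambda\,w_{\Psi+t\lambda G}(G)+\mathrm{KL}(w_{\Psi+t\lambda G}\|w_\Psi).$$
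The first term is at least $t\lambda G(\vartheta)$. If $t<s\wedge\tau$, the total variation distance equals $1/10$, and the second term is at least $1/50$.

At a rejected step, the set $\{\ell_\vartheta(\cdot,X)\ge0\}$ contains the intersection of $\Theta$ with a halfspace through $\vartheta$. By (F1), its $w_\Psi$-mass is at least $1/e-1/10\ge1/4$. Thus $\Phi$ increases by at least $1/8$.

Call a step *productive* if it is rejected, or if it is accepted with $t<s\wedge\tau$. Within one request, the other steps are of three kinds:

- steps that double $\tau$, each matched by an earlier productive step that halved it;
- at most $1/\tau_0$ accepted steps with $t=\tau_0$;
- at most one final step.

Count the steps across all requests. Among the first $n$, at least $n/2-Q\log(20Q)$ are productive. Hence
$$\Phi(\Psi_n)\ge\lambda\sum_{\rm accepted}tG(\vartheta)+\frac n{100}-Q\log(20Q).\tag{10}$$

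**Conclusion.** Let $\Psi_n^{\rm rej}$ be the part of $\Psi_n$ added at rejected steps. By Lemma 9(ii), $e^{-n/200}\nu(e^{\Psi^{\rm rej}_n})$ is a supermartingale. Except with probability $1/20$, $\nu(\Psi_n^{\rm rej})\le n/200+3$ for all $n$. Combining this with (8) and (10),
$$\lambda\sum_{\rm accepted}t\big(G(\vartheta)-\nu(G)\big)+\frac n{200}\le B .$$
During request $q$, the sum is at least $-\sum_{q'\le q}\nu(G^{q'})$, so every request terminates. At the end of the run, convexity and (3) bound the sum from below by $\overline F(z)-\Xi$. Since $\lambda=B/\varepsilon$,
$$\frac{\overline F(z)}\varepsilon+\frac n{200B}\le1+\frac\Xi\varepsilon .$$
Except with probability $1/20$, the right side is at most $C$. Both $\overline F(z)\le C\varepsilon$ and $n\le CB\le Cp(\varepsilon^{-1}+\log V)$ then hold.

The total failure probability is at most $4/20$. Stopping the run when it exceeds this number of draws makes the budget deterministic. □

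### A.4 Proof of Theorem 3

**A solver at constant accuracy.** Let $K\subset\Theta$ be nonempty, compact and convex, and let $\theta_K$ minimize $F$ on $K$. Set
$$\alpha=\kappa^{-1/3},\qquad r=R\sqrt\alpha,\qquad\zeta=\alpha^2\rho/16,$$
so that $\alpha r=L^{-1/2}$. For $a,v\in K$, define
$$h(w)=F\big((1-\alpha)a+\alpha w\big)-F(a),\qquad K_v=\{w\in K:\|w-v\|\le r\}.$$

We claim that one round of $Cp\kappa^{8/3}\log(2/\delta)$ draws gives a continuous $\hat h$ with $\sup_{K_v}|\hat h-h|\le\zeta$, with probability at least $1-\delta$. Let $y=(1-\alpha)a+\alpha v$. Lemma 13 estimates $f-f(y)$ within $\zeta/2$ on the required ball. For $f(y)-f(a)$ we use path sampling (Gelman and Meng, 1998). If $U$ is uniform on $[0,1]$ and $X\sim\pi_{a+U(y-a)}$, then $\langle y-a,X\rangle$ has mean $f(y)-f(a)$, and variance at most
$$L\|y-a\|^2+L^2\|y-a\|^4\le2\kappa^{2/3}.$$
An average of $C\kappa^{2/3}\zeta^{-2}$ copies is within $\zeta/2$ of the mean with probability at least $9/10$. A pointwise median of $C\log(2/\delta)$ independent estimates proves the claim.

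A *phase* with parameter $\Delta\ge\rho$ starts from $a=v$ with $F(a)-F(\theta_K)\le2\Delta$, and makes $\lfloor10/\alpha\rfloor+1$ steps. At each step, let $v'$ minimize $\hat h$ on $K_v$.

- If $\hat h(v')\le-\alpha\Delta/2$, replace $a$ by $(1-\alpha)a+\alpha v'$.
- Otherwise replace $v$ by $v'$.

Suppose all the estimates are accurate. A step of the first kind lowers $F(a)$ by at least $\alpha\Delta/4$, so there are at most $8/\alpha$ of them.

Consider a step of the second kind while $F(a)-F(\theta_K)>\Delta$. Then $h(\theta_K)<-\alpha\Delta$ and $h(v')>-3\alpha\Delta/4$. With $s=\alpha/2$, convexity gives
$$h\big((1-s)v'+s\theta_K\big)<h(v')-\alpha^2\Delta/8\le\min_{K_v}h .$$
This point of $K$ is therefore outside $K_v$, which means
$$(1-s)\|v'-v\|^2+s\|\theta_K-v\|^2-s(1-s)\|\theta_K-v'\|^2>r^2 .$$
Since $\|v'-v\|\le r$, it follows that
$$\|\theta_K-v'\|^2\le\|\theta_K-v\|^2-r^2+sR^2=\|\theta_K-v\|^2-\alpha R^2/2 .$$
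There are at most $2/\alpha$ such steps. The phase thus ends with $F(a)-F(\theta_K)\le\Delta$.

Running the phases $\Delta=2^i\rho$, for $i$ decreasing from $\lceil\log_2(V/\rho)\rceil$ to $0$, minimizes $F$ on $K$ within $\rho$ in $C\kappa^{1/3}\log V$ rounds.

**The answers.** The solver with $K=\Theta$ gives $\theta_0$. We test a point $\vartheta$ by a majority vote of $C\log(2/\delta)$ draws. By Lemma 9, with $u=\vartheta$ in part (ii), the test accepts if $\overline F(\vartheta)\le\rho$ and rejects if $\vartheta\notin\mathcal C$, except with probability $\delta$.

Given a request $G$, start from $u=\theta_0$, $t_-=0$ and $t_+=G(\theta_0)$. Repeat the following step $\lceil\log_2(Q/\varepsilon)\rceil$ times. Let $t=(t_-+t_+)/2$. If $\{G\le t\}$ is nonempty, run the solver on it and test the result. If the result is accepted, store it as $u$ and set $t_+=t$. In all other cases set $t_-=t$.

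If no estimate or test fails, then throughout
$$u\in\mathcal C,\qquad G(u)\le t_+,\qquad t_-\le G(\theta_\star).$$
The answer therefore satisfies $G(u)-G(\theta_\star)\le\varepsilon G(\theta_0)/Q$. Theorem 1(ii) with $\nu=\delta_{\theta_\star}$ gives
$$\overline F(z)\le\varepsilon\sum_qG^q(\theta_0)+\Xi .$$
By Theorem 1(ii) and (iii), applied conditionally on $\theta_0$, this is at most $C\varepsilon$ except with probability $1/10$.

The number of rounds is at most $n=C\kappa^{1/3}\Lambda^{14}$. Take $\delta=1/(10n)$. Each auxiliary round then uses at most $Cp\kappa^{8/3}\Lambda$ draws. Adding the draws of Theorem 1(i) and rescaling $\varepsilon$ concludes the proof. □

### A.5 Proof of Theorem 4

In all three constructions $g=0$. The hidden parameters are random, and we bound the average success probability. When H3 is imposed, we take $L=1$ by rescaling.

**The bound $p/\varepsilon$.** Let $a^2=20\varepsilon/p$ and $\Theta=[-a,a]^p$. Let $\mu$ be the Gaussian law with mean $-s$ and identity covariance, where $s$ is uniform on $\{\pm a\}^p$. Then $\overline F(\theta)=\|\theta-s\|^2/2\le40$, and H3 holds with $\kappa=80$.

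Whatever the query $\theta$, the vector $\theta-X$ is Gaussian with mean $s$ and identity covariance. If $a\sqrt N\le1/10$, any estimate of the sign of $s_i$ is wrong with probability at least $0.45$. On the other hand, $\overline F(z)\le\varepsilon$ allows at most $p/10$ wrong signs. Success with probability $2/3$ would bound the expected fraction of wrong signs by $0.4$, a contradiction.

**The bound $p\log V$.** Let $k=\lfloor\log_{16}(V/8)\rfloor\ge1$ and $\Theta=[-2\cdot4^k,2\cdot4^k]^p$. Take independent random signs $s_{ij}$ for $i\le p$ and $1\le j\le k$, and set $c_{ij}=\sum_{l>j}4^ls_{il}$. Let $\mu$ have atoms at the points $-4^js_{ij}e_i$, with masses such that
$$e^{f(\theta)}=\sum_{i,j}\exp\big(16^j/2-4^js_{ij}(\theta_i-c_{ij})\big).\tag{11}$$
On $\Theta$ every exponent has absolute value at most $4\cdot16^k$, so H2 holds. At $\theta=(c_{i0})_i$, the exponent $(i,j)$ is at most $-16^j/6$. Hence $\min_\Theta e^f\le p$.

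We simulate the oracle while revealing few signs. For each $i$, signs are revealed in the order $j=k,k-1,\dots$. A *node* consists of an index $i$ and a string $(\sigma_k,\dots,\sigma_j)$. Its weight is the term $(i,j)$ of (11), computed with these signs. It is *present* if these are the true signs.

To answer a query, propose a node consistent with the revealed signs, with probability proportional to its weight. Reveal signs until there is a mismatch or the node is found present. Return its atom if it is present, and repeat otherwise. Present nodes are always candidates, so the returned atom has law $\pi_\theta$. The unrevealed signs remain independent and uniform.

Two sibling nodes at level $j$ with center $c$ have total weight $2e^{16^j/2}\cosh(4^j(\theta_i-c))$. Each of the two pairs just below them has weight at most $e^{-7\cdot16^j/32}\le1/4$ times this. So an unexplored subtree weighs at most twice its top pair, and each top node is present with probability $1/2$. A proposal therefore succeeds with probability at least $1/4$. It reveals at most two signs on average, so $N$ draws reveal at most $8N$ signs on average.

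Suppose $N\le pk/80$. On average, $s_{i1}$ is unrevealed for at least $0.9p$ indices $i$. For each of them, the exponent $(i,1)$ at the output $z$ is at least $8$ with probability at least $1/2$. The expected number of such exponents is thus at least $0.45p$. But $\overline F(z)\le1$ allows at most $e^{-7}p$ of them. This contradicts success with probability $2/3$.

**The number of rounds.** Let $R=\sqrt\kappa$ and let $\Theta$ be the centered ball of radius $R/2$. Set $\gamma=\log(200N)$ and $k=\lfloor(R/(10\gamma))^{2/3}\rfloor$; we may assume $k\ge1$. Take
$$\mu=\sum_{j=1}^ke^{-\gamma j}\delta_{v_j},$$
where the $v_j$ are independent and uniform on $\{\pm p^{-1/2}\}^p$. They are unit vectors, so H2 and H3 hold.

Suppose the algorithm uses fewer than $k$ rounds. Run it first with a modified oracle that uses only $v_1,\dots,v_n$ in round $n$. The queries of round $n$ are then independent of $v_n,\dots,v_k$, and the output is independent of $v_k$. By Hoeffding's inequality and the condition on $p$, all the corresponding inner products lie in $[-1,1]$, except with probability $1/20$.

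At such a query in round $n$, the true oracle puts mass at most $10e^{-\gamma}=1/(20N)$ on the indices $j>n$. Coupling the two runs shows that the true output satisfies $f(z)\ge-\gamma k-1$ with probability at least $9/10$.

Let $\bar v=\sum_jv_j$. Except with probability $2ke^{-p/(8k)}\le1/20$, we have $\langle v_j,\bar v\rangle\in[1/2,3/2]$ for all $j$. Evaluating $f$ at $-R\bar v/(2\|\bar v\|)$ then gives
$$\min_\Theta f\le-R/(5\sqrt k)\le-2\gamma k .$$
Hence $\overline F(z)\ge\gamma k-1>1$ with probability at least $17/20$, a contradiction. □

### A.6 Technical lemmas

The first lemma improves (F3) on convex sets: the ambient radius $\sqrt m$ is replaced by the radius of the clipped set itself.

**Lemma 11.** *Let $K\subset\mathbb R^m$ be compact and convex, of dimension at most $d$, with $0\in K$. Let $r=\sup_{v\in K}\|[v]\|$. Then $\log\mathcal N(t,[K])\le Cd\log(2+r/t)$ for all $t>0$.*

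*Proof.* Let $W$ be uniform on $K$ and $s_i^2=\mathbb EW_i^2$. By (F1) and the Paley–Zygmund inequality, $s_i^2\wedge1\le C\,\mathbb E(W_i^2\wedge1)$. Hence $\sum_i(s_i^2\wedge1)\le Cr^2$.

The set $I=\{i:s_i>1\}$ has at most $Cr^2$ elements, so (F3) gives the bound for the coordinates in $I$.

Let $|\cdot|$ be the Euclidean seminorm on the other coordinates. Since $\mathbb E|W|^2\le Cr^2$, there is a universal $C_1$ such that $K_0=\{w\in K:|w|\le C_1r\}$ has at least half the volume of $K$. Let $\delta\le1/2$. The subsets $(1-\delta)v+\delta K_0$ and $(1-\delta)v'+\delta K_0$ of $K$ are disjoint whenever $|v-v'|>4C_1r\delta$. A family of points separated in this way has therefore at most $2\delta^{-d}$ elements. Clipping is $1$-Lipschitz, so the bound also holds for these coordinates. Take the product of the two covers. □

**Lemma 12.** *If $U$ is a centered real log-concave variable, then $\mathbb E[10/(9+e^U)]\le1$.*

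*Proof.* We may assume that $U$ is not identically zero. Set $\sigma(t)=e^t/(9+e^t)$, $b=2\log9$ and $T(t)=\mathbb P(U>t)$. We must show that $\mathbb E\sigma(U)\ge\sigma(0)=1/10$. If $T(b)\ge e^{-2}$, this follows from $\sigma(b)=9/10$.

Otherwise, by (F1), $q(t)=e^{t/b}T(t)$ is log-concave and $q(b)<1/e\le q(0)$. Thus $q\ge q(b)$ on $[0,b]$ and $q\le q(b)$ beyond. The function $\sigma'-\sigma'(0)$ is nonnegative on $[0,b]$ and nonpositive beyond. Since $\mathbb EU=0$ and $\sigma$ is convex on $(-\infty,0]$,
$$\mathbb E\sigma(U)-\sigma(0)\ge\int_0^\infty\big(\sigma'(t)-\sigma'(0)\big)T(t)\,\mathrm dt\ge q(b)\int_0^\infty\big(\sigma'(t)-\sigma'(0)\big)e^{-t/b}\,\mathrm dt .$$
On $[0,b]$, $\sigma'$ has mass $0.8$ and is symmetric about $b/2$. By Jensen's inequality, the last integral is at least $0.8e^{-1/2}-0.09\,b>0$. □

**Lemma 13.** *Assume H3, and let $\zeta\in(0,1]$. From $Cp\zeta^{-4}$ draws at $y$, one can build a continuous function that is within $\zeta$ of $f-f(y)$ on $\{u:\|u-y\|\le L^{-1/2}\}$, with probability at least $9/10$.*

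*Proof.* For $X\sim\pi_y$, H3 gives $\operatorname{Cov}X\preceq LI$ and $\log\mathbb Ee^{\langle v,X-\nabla f(y)\rangle}\le L\|v\|^2/2$. The mean $\bar X$ of $m$ draws satisfies $\|\bar X-\nabla f(y)\|\le\sqrt L$, except with probability $p/m$. Condition on such a value of $\bar X$.

For $\|v\|\le L^{-1/2}$, the variable $Y_v=\langle v,X-\bar X\rangle$ satisfies
$$\mathbb Ee^{Y_v}=e^{f(y+v)-f(y)-\langle v,\bar X\rangle}\ge e^{-1},\qquad\mathbb Ee^{2Y_v}\le e^4 .$$
Let $E(v)$ be the average of $e^{Y_v}\wedge T$ over $m$ further draws. Its bias is at most $e^4/T$. The map $t\mapsto e^t\wedge T$ is $T$-Lipschitz, so symmetrization and contraction give
$$\mathbb E\sup_v|E(v)-\mathbb EE(v)|\le4T\sqrt{(p+1)/m}.$$
Take $T=C/\zeta$ and then $m=Cp\zeta^{-4}$. By Markov's inequality, $y+v\mapsto\langle v,\bar X\rangle+\log E(v)$ has the required accuracy. □
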